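# Why the NNFFT oversamples twice: lower bounds for one-FFT schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonuniform fast Fourier transform with nonequispaced spatial and frequency data (NNFFT) uses two oversampling factors. Its FFT length is about their product times the nonharmonic bandwidth $N$. We show that this product is forced for schemes that spread each source to a translate of a fixed stencil, apply one FFT, and read each target from a translate of a second fixed stencil. Positions and weights may be arbitrary. For fixed stencil sizes $w_1,w_2$ and large $N$, the least FFT length that gives uniform error $\varepsilon\le 1/4$ is of order $N\varepsilon^{-1/w_1-1/w_2}$.

For stencils of $w$ consecutive points, FFT length $\rho N$ and $N\to\infty$, the best exponent of the error decay in $w$ is $\frac12\log\rho+O(\log\log\rho)$ for large $\rho$. To leading order, this is half the exponent that the NFFT reaches with the same length. If the stencil positions are monotone, the exponent at $\rho=4$ is below $2.64$, while $\sinh$-type windows give $2.22$. For consecutive stencils with Lipschitz positions and bounded weights, composing two optimal NFFTs is optimal up to a factor $9/4$ in the limiting error, whenever their errors are below $1/4$.

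*Key words*: nonuniform fast Fourier transform, NNFFT, NUFFT of type 3, oversampling, window functions, lower bounds.

AMS *Subject Classifications*: 65T50, 41A46, 94A20.

## 1 Introduction

Put $\mathbb I:=[-\frac12,\frac12]$ and $e(t):=\exp(-2\pi\mathrm i t)$. Given a nonharmonic bandwidth $N\ge1$, sources $v_k\in\mathbb I$, targets $x_j\in\mathbb I$ and coefficients $f_k\in\mathbb C$, one wants to evaluate

$$f(x_j)=\sum_k f_k\,e(Nv_kx_j).\tag{1.1}$$

The standard fast method is the NNFFT, or NFFT of type 3 (see [7, 8, 12]). Kircheis, Potts and Tasche [10] proved explicit error estimates for it. Their algorithm spreads each source to $2m_1$ grid points, computes one FFT of length $\sigma_2(\sigma_1N+2m_1)$, and interpolates each target from $2m_2$ grid points. With the usual oversampling factors $\sigma_1=\sigma_2=2$, this FFT is about twice as long as that of an NFFT of the same bandwidth. The FINUFFT library also oversamples twice [2].

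The product $\sigma_1\sigma_2$ arises because the algorithm is built from two stages, and a joint design might be expected to avoid it. A dimension count requires only the larger of the two factors. With two FFTs, their sum suffices (Remark 4.2). We prove that with one FFT the product is needed.

Earlier work on optimality concerns the window for a single nonequispaced side, see Fessler and Sutton [9] and Barnett [1]. The conditional lower bound of Bringmann et al. [5] concerns running time at superpolynomial bandwidth. We know of no earlier bound that couples the two sides of (1.1). Our tools are classical: the time–bandwidth dimension count of Landau and Pollak [11], and norm estimates for submatrices of the Fourier matrix as in Donoho and Stark [6].

The paper is organized as follows. Section 2 defines one-FFT schemes, and Section 3 collects two lemmas on exponentials. In Section 4 we show that every scheme with stencil sizes $w_1,w_2$ and error $\varepsilon\le\frac14$ has FFT length

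$$L\ge\frac{N\,\varepsilon^{-1/w_1-1/w_2}}{500\,(w_1w_2)^2}.$$

The order in $N$ and $\varepsilon$ is attained for large $N$.

Section 5 treats consecutive stencils whose size $w$ grows while $L/N\le\rho$ stays fixed, with $N\to\infty$ taken first. There the powers of $w$ are removed, and the best error exponent is determined up to $O(\log\log\rho)$. For monotone stencil positions and $\rho=4$, the exponent of the $\sinh$-type windows cannot be improved by as much as $19\,\%$.

In Section 6 we assume Lipschitz positions and bounded weights. Then every sufficiently accurate family of schemes contains two NFFTs of the same accuracy whose oversampling factors have product at most $\rho$.

All bounds concern the FFT length within this model. They are not bounds on general arithmetic complexity.

## 2 One-FFT schemes

We first describe the class of algorithms and then the known constructions in it.

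Let $G$ be a finite abelian group of order $L$ with Fourier matrix $F=(\chi(\ell,s))_{\ell,s\in G}$. Thus $\chi$ is a bicharacter and $F^*F=L\,I$. A *scheme* consists of

- stencils $J_1,J_2\subset G$ with $w_1$ and $w_2$ elements,
- measurable maps $v\mapsto\ell_v$ and $x\mapsto s_x$ from $\mathbb I$ to $G$, whose values we call *starts*,
- measurable complex weights $a_j(v)$, $j\in J_1$, and $b_k(x)$, $k\in J_2$.

All of these may depend on $N$.

**Algorithm 2.1 (One-FFT scheme).**

*Input*: nodes and coefficients as in (1.1).

1. Starting from $g=0\in\mathbb C^G$, add $f_k\,a_j(v_k)$ to the entry $\ell_{v_k}+j$ for all $k$ and $j\in J_1$.
2. Compute $\hat g:=F^{\top}g$ by an FFT.
3. For each target $x$, form $\sum_{k\in J_2}b_k(x)\,\hat g_{s_x+k}$.

*Output*: approximate values of (1.1).

The algorithm replaces $e(Nvx)$ by

$$K(v,x):=\sum_{j\in J_1}\sum_{k\in J_2}a_j(v)\,b_k(x)\,\chi(\ell_v+j,\,s_x+k).\tag{2.1}$$

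Its *error* is $\sup_{v,x\in\mathbb I}|K(v,x)-e(Nvx)|$. This is the worst-case maximum error relative to $\sum_k|f_k|$, the measure used in [10].

A set $\Lambda\subset G$ *serves* the source $v$ if $\ell_v\in\Lambda$. By (2.1), the functions $K(v,\cdot)$ of all sources served by $\Lambda$ lie in one space of dimension at most $|\Lambda+J_1|$. The same holds for targets.

The stencils are *consecutive* if $G=\mathbb Z_L$, $\chi(\ell,s)=e(\ell s/L)$ and $J_i=\{0,\dots,w_i-1\}$. In this case we take the starts to be integers, read modulo $L$, and put

$$\phi_v:=\frac{\ell_v}L,\quad \theta_x:=\frac{s_x}L,\quad A_v(\theta):=\sum_ja_j(v)\,e(j\theta),\quad B_x(\phi):=\sum_kb_k(x)\,e(k\phi).$$

Replacing $e(jk/L)$ by $1$ in (2.1) gives

$$\big|K(v,x)-e(\ell_vs_x/L)\,A_v(\theta_x)B_x(\phi_v)\big|\le\frac{2\pi w_1w_2}{L}\,\|a(v)\|_1\|b(x)\|_1.\tag{2.2}$$

A *family* is a sequence of schemes with consecutive stencils of fixed sizes and $N\to\infty$. Its *oversampling* is $\limsup L/N$, and its error is the upper limit of the errors. We single out two classes.

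- A family is *monotone* if each of $\ell_v$, $s_x$ is a monotone function with values among $L$ consecutive integers.
- A family is *regular* if the weights are bounded and $|\ell_v-\ell_{v'}|\le C(1+N|v-v'|)$, and likewise for $s_x$, with bounds independent of $N$.

The NNFFT [10, Algorithm 2.2] belongs to both classes after a scalar normalization of its weights.

Next we describe a general NFFT, with free scaling factors and interpolation weights as in [9]. An *NFFT rule* with parameters $(w,\sigma,E)$ consists of bounded measurable functions $h(\theta)\in\mathbb C$, $c_j(\alpha)\in\mathbb C$ and $k(\alpha)\in\mathbb Z$ such that

$$\bigg|h(\theta)\sum_{j=0}^{w-1}c_j(\alpha)\,e\big((k(\alpha)+j)\theta\big)-e(\alpha\theta)\bigg|\le E,\qquad\alpha\in[0,1),\quad|\theta|\le\frac1{2\sigma}.\tag{2.3}$$

Let $E(w,\sigma)$ be the infimum of all possible $E$. It is nonincreasing in $\sigma$.

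**Example 2.2.** Lagrange interpolation of $\alpha\mapsto e(\alpha\theta)$ at $0,\dots,w-1$ is a rule with $h=1$ and $k=0$. The Hermite–Genocchi remainder formula gives

$$E(w,\sigma)\le(\pi/\sigma)^w.\tag{2.4}$$

A window $\omega$ from [10] with truncation parameter $m$ gives a rule with $w=2m$, $k=1-m$, $c_j(\alpha)=\omega((k+j-\alpha)/m)$ and $h(\theta)=1/(m\hat\omega(m\theta))$. By Poisson summation, its error is at most the general error constant of [10]. For the $\sinh$-type window, [10, (4.3)] therefore yields

$$E(2m,2)\le(24m^{3/2}+10)\,\mathrm e^{-\sqrt2\,\pi m}.\tag{2.5}$$

The following composition is a symmetric form of the NNFFT.

**Lemma 2.3.** *Two rules with parameters $(w_i,\sigma_i,E_i)$, $i=1,2$, give a regular family with $L=\lceil\sigma_1\sigma_2N\rceil$ and errors at most $E_1+E_2+E_1E_2+O(1/N)$. The family is monotone if $\sigma_1,\sigma_2>1$ and $k_1,k_2$ are constant.*

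*Proof.* Put $\xi:=\sigma_1Nv$ and $\zeta:=Lx/\sigma_1$, with fractional parts $\alpha$ and $\beta$. Then $\xi\zeta/L=Nvx$, $|\zeta/L|\le1/(2\sigma_1)$ and $|\xi/L|\le1/(2\sigma_2)$. Choose

$$\ell_v=\lfloor\xi\rfloor+k_1(\alpha),\quad s_x=\lfloor\zeta\rfloor+k_2(\beta),\quad a_j(v)=h_2(\xi/L)\,c_{1,j}(\alpha),\quad b_j(x)=h_1(\zeta/L)\,c_{2,j}(\beta).$$

For bounded $p,q$ we have

$$(\lfloor\xi\rfloor+p)(\lfloor\zeta\rfloor+q)=\xi\zeta+(p-\alpha)\zeta+(q-\beta)\xi+O(1).$$

Hence, up to $O(1/N)$, the quotient $K(v,x)/e(Nvx)$ is a product of two factors. By (2.3) they differ from $1$ by at most $E_1$ and $E_2$. ∎

## 3 Approximation of exponentials by subspaces

This section contains two technical lemmas. We call $Y\subset\mathbb R$ *$(n,\varepsilon)$-approximable* if there is a space of measurable functions on $\mathbb I$, of dimension at most $n$, from which every $e(y\,\cdot)$, $y\in Y$, can be approximated with uniform error at most $\varepsilon$. For any $y_0,\dots,y_n\in Y$, the approximants are linearly dependent. So there is $c\ne0$ with

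$$\sup_{v\in\mathbb I}\bigg|\sum_{j=0}^nc_j\,e(y_jv)\bigg|\le\varepsilon\|c\|_1.\tag{3.1}$$

The second bound of the next lemma is of Turán–Nazarov type, cf. [13].

**Lemma 3.1.** *If $Y$ is measurable and $(n,\varepsilon)$-approximable with $0<\varepsilon\le\frac12$, then $|Y|\le\frac43n$ and $|Y|\le8n\,\varepsilon^{1/n}$.*

*Proof.* We may assume that $Y$ is bounded. Let $(u_i)$ be an orthonormal basis in $L^2(\mathbb I)$ of the span of the approximants. By Plancherel's theorem,

$$(1-\varepsilon^2)|Y|\le\sum_i\int_Y|\langle e(y\,\cdot),u_i\rangle|^2\,\mathrm dy\le n.$$

This proves the first bound, and the second one for $\varepsilon\ge(2\mathrm e)^{-n}$.

Let $\varepsilon<(2\mathrm e)^{-n}$ and $0<\mu<|Y|$ with $\mu\le n/2$. Choose $y_0<\dots<y_n$ in $Y$ with gaps at least $\mu/n$. For fixed $j$, put $d_k:=\min\{1/n,\,1/(2|y_j-y_k|)\}$ and

$$G_j(y):=\prod_{k\ne j}\frac{\sin\pi d_k(y-y_k)}{\sin\pi d_k(y_j-y_k)}.$$

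Then $G_j(y_k)=\delta_{jk}$. Further, $G_j$ is a linear combination of exponentials $e(yv)$ with $v\in\mathbb I$. The moduli of its coefficients have sum at most

$$\prod_{k\ne j}\max\Big\{1,\frac n{2|y_j-y_k|}\Big\}\le\frac{(n^2/2\mu)^n}{j!\,(n-j)!}.$$

By (3.1), $|c_j|$ is at most this quantity times $\varepsilon\|c\|_1$. Summation over $j$ gives $1\le\varepsilon(n^2/\mu)^n/n!\le\varepsilon(\mathrm en/\mu)^n$. Thus $\mu\le\mathrm en\,\varepsilon^{1/n}<n/2$ for every admissible $\mu$, and the claim follows. ∎

For intervals we need a better constant. The leading term below is familiar from the decay of prolate eigenvalues [4].

**Lemma 3.2.** *Fix $t\ge2$. If an interval of length $n/t$ is $(n,\varepsilon)$-approximable, then*

$$\log\frac1\varepsilon\le n\Big(\log\frac{8t}{\mathrm e\pi}+\frac1{t^2}\Big)+O(\log n),\qquad n\to\infty.$$

*Proof.* After a modulation, the interval is $[-\mu/2,\mu/2]$ with $\mu=n/t$. Apply (3.1) to its $n+1$ Chebyshev nodes $y_j$, which are interior points. Let $Q$ be a polynomial of degree at most $n$ with $|Q(y_j)|=1$ and $c_jQ(y_j)=|c_j|$. On the interval, $|Q|\le\Lambda_n=O(\log n)$, the Lebesgue constant. Outside it, the Bernstein–Walsh inequality gives $|Q(y)|\le\Lambda_n(4|y|/\mu)^n$.

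With $\nu:=n+1$, consider

$$W(y):=\nu!\,\Big(\frac2{\pi y}\Big)^{\nu}J_\nu(\pi y)=\prod_{k\ge1}\Big(1-\frac{\pi^2y^2}{j_{\nu,k}^2}\Big).$$

The positive zeros of the Bessel function $J_\nu$ satisfy $j_{\nu,k}>\nu$ and $\sum_kj_{\nu,k}^{-2}=1/(4\nu+4)$, see [15, Ch. XV]. We have $-\log(1-u)\le1.6\,u$ on $[0,\pi^2/16]$. Hence $\exp(-n/t^2)\le W\le1$ on our interval. From $|J_\nu|\le1$ and Stirling's formula,

$$\|QW\|_{L^2(\mathbb R)}\le\Lambda_n\bigg(\sqrt\mu+\frac2{\sqrt\mu}\Big(\frac4\mu\Big)^n\nu!\Big(\frac2\pi\Big)^\nu\bigg)\le n^{O(1)}\Big(\frac{8t}{\mathrm e\pi}\Big)^n.$$

By the Paley–Wiener theorem, $(QW)(y)=\int_{\mathbb I}g(v)\,e(yv)\,\mathrm dv$ with $\|g\|_1\le\|g\|_2=\|QW\|_2$. Integrating the sum in (3.1) against $g$ yields

$$\exp(-n/t^2)\,\|c\|_1\le\sum_j|c_j|\,W(y_j)\le\varepsilon\|c\|_1\|QW\|_2.\qquad∎$$

## 4 Lower bound for arbitrary stencils

Lemma 3.1 shows that each side needs many different starts. We now show that these two numbers multiply.

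Let $H$ be a $p\times q$ matrix with unimodular entries and spectral norm at most $\sqrt L$. Every submatrix of $F$ is of this kind, also after conjugation or unimodular scaling of rows and columns. By the Eckart–Young theorem, every matrix $M$ of the same size satisfies

$$pq\le L\operatorname{rank}M+\|H-M\|_{\mathrm F}^2.\tag{4.1}$$

**Theorem 4.1.** *Let $N\ge1$ and $0<\varepsilon\le\frac14$. Every scheme with stencil sizes $w_1,w_2$ and error at most $\varepsilon$ satisfies*

$$L\ge\frac{N\,\varepsilon^{-1/w_1-1/w_2}}{500\,(w_1w_2)^2}.$$

*Conversely, for given $w_1,w_2,\varepsilon$ and all large $N$, there is such a scheme with consecutive stencils and $L\le90\,N\varepsilon^{-1/w_1-1/w_2}$.*

*Proof.* Let $S$ be the set of all source starts, and let $T$ be the set of starts of the targets with $|x|\le1/(8N)$. The numbers $Nv$ served by one start form a $(w_1,\varepsilon)$-approximable set, and similarly for targ. Lemma 3.1 gives

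$$|S|\ge\frac N{8w_1\varepsilon^{1/w_1}},\qquad|T|\ge\frac1{32\,w_2\,\varepsilon^{1/w_2}}.$$

For each $\ell\in S$ choose a source $v$ with $\ell_v=\ell$. For each $s\in T$ choose a target $x$ with $s_x=s$ and $|x|\le1/(8N)$. Since $\chi$ is a bicharacter,

$$M_{\ell s}:=\overline{\chi(\ell,s)}\,K(v,x)=\sum_{j\in J_1}\sum_{k\in J_2}\big[a_j(v)\,\chi(\ell+j,k)\big]\big[b_k(x)\,\chi(j,s)\big].$$

Thus $\operatorname{rank}M\le w_1w_2$, whatever the size of the weights. On the other hand, $|K(v,x)-1|\le\frac14+\frac\pi8<0.65$. Applying (4.1) with $H=(\overline{\chi(\ell,s)})_{\ell\in S,s\in T}$, we obtain $0.57\,|S||T|\le w_1w_2L$. The lower bound follows.

For the converse, use Lemma 2.3 with the Lagrange rules and $\sigma_i=\pi(3/\varepsilon)^{1/w_i}$. ∎

**Remark 4.2.** The restriction to one FFT is essential. The scheme of Lemma 2.3 uses only a contiguous block of $F$, with about $\sigma_1N$ rows and $\sigma_2N$ columns. Bluestein's method [3] applies this block, after precomputation, with two FFTs of length $(\sigma_1+\sigma_2)N+O(1)$. So for fixed $w_1=w_2=w$ and large $N$, one FFT needs length of order $N\varepsilon^{-2/w}$, whereas two FFTs of length $O(N\varepsilon^{-1/w})$ suffice.

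## 5 Lower bounds for consecutive stencils

In practice $L/N$ is fixed and accuracy is gained by widening the stencils. Theorem 4.1 is weak in this regime because of the factor $(w_1w_2)^2$. After three lemmas, we remove this loss in Theorem 5.4.

In these lemmas we fix a family with $w_1=w_2=w$, oversampling at most $\rho$, and all errors at most $\varepsilon\le\frac14$. By Theorem 4.1, $L$ is of order $N$. The term $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

First we show that large weights cannot exploit the remainder in (2.2).

**Lemma 5.1.** *There are sets $V,X\subset\mathbb I$ of measure $1-o(1)$ such that, uniformly on $V\times X$, we have $\|a(v)\|_1\|b(x)\|_1=O(\sqrt N)$ and*

$$\big|e(Nvx)-e(\ell_vs_x/L)\,A_v(\theta_x)B_x(\phi_v)\big|\le\varepsilon+o(1).\tag{5.1}$$

*Proof.* For all $v,x$ we have $\|a(v)\|_1\|b(x)\|_1\ge|K(v,x)|\ge\frac34$. Regard $A_v$ and $B_x$ as nonzero polynomials in $e(\theta)$ and $e(\phi)$. Put $\kappa:=N^{-1/(8w)}$. Call $(v,x)$ *good* if $e(\theta_x)$ has distance at least $\kappa$ from the roots of $A_v$, and $e(\phi_v)$ has distance at least $\kappa$ from the roots of $B_x$.

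For a fixed polynomial, $O(\kappa L)$ starts are too close to a root. By Lemma 3.1, each start serves a set of measure $O(1/N)$. Hence the good pairs have measure $1-o(1)$.

If $|z|=1$ and $|z-\zeta|\ge\kappa$, then $|z-\zeta|\ge\frac\kappa3(1+|\zeta|)$. Factoring the two polynomials, we obtain for good pairs

$$|A_v(\theta_x)B_x(\phi_v)|\ge(\kappa/3)^{2w}\,\|a(v)\|_1\|b(x)\|_1.$$

Together with (2.2) and $|K|\le\frac54$, this gives $\|a(v)\|_1\|b(x)\|_1=O(N^{1/4})$.

By Fubini's theorem, there are $v_0,x_0$ such that $V:=\{v:(v,x_0)\text{ is good}\}$ and $X:=\{x:(v_0,x)\text{ is good}\}$ have measure $1-o(1)$. Multiply the bounds for $(v,x_0)$ and $(v_0,x)$, and divide by $\|a(v_0)\|_1\|b(x_0)\|_1\ge\frac34$. This proves the first assertion, and (5.1) follows from (2.2). ∎

For a nonzero polynomial $p$ in $e(\theta)$, let $\operatorname{sgn}p:=p/|p|$, extended to the zeros by right continuity. We will use two elementary facts.

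- If $\deg p\le n$, then $\operatorname{sgn}p$ has total variation at most $2\pi n$ on $\mathbb T=\mathbb R/\mathbb Z$, since each linear factor contributes at most $2\pi$.
- If $|u|=1$ and $|z-u|\le\tau<1$, then $\big|z/|z|-u\big|\le2\tau$.

Consider a partition of $\mathbb T$ into arcs $\Phi_i$, and let $I_i$ be the convex hull of $\{v\in V:\phi_v\in\Phi_i\}$. We call $\sum_i|I_i|$ the *source length* of the partition. It measures how many times the source interval is laid out along the FFT array. The *target length* is defined in the same way with $X$ and $\theta_x$. An *$r$-run* is a set of $r$ consecutive residues modulo $L$.

**Lemma 5.2.** *Fix $r\in\mathbb N$ and $\eta,Q_1,Q_2>0$. Assume that for all large $N$ there are two partitions of $\mathbb T$ into a bounded number of arcs of length at most $\eta$, the first with source length at most $Q_1$ and the second with target length at most $Q_2$. Put*

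$$\sigma:=\frac{\sqrt{\rho\,Q_1Q_2}+11\rho\sqrt{\eta\,(w+r)}}{1-2\varepsilon}.$$

*Then some $r$-run serves a set of sources, or a set of targets, of measure at least $(1-o(1))\,r/(\sigma N)$.*

*Proof.* Let $S$ be the set of residues $\ell=\ell_v-j$ with $v\in V$ and $0\le j<r$. For each $\ell\in S$, fix one such pair $(v,j)$ and put $u_\ell(\theta):=e(j\theta)\operatorname{sgn}A_v(\theta)$. Define $T$, the pairs $(x,k)$ and $u'_s(\phi):=e(k\phi)\operatorname{sgn}B_x(\phi)$ in the same way. We have $\ell_vs_x\equiv\ell s+js_x+k\ell_v-jk$ modulo $L$. So (5.1) implies

$$\big|e(Nvx)-e(\ell s/L)\,u_\ell(\theta_x)\,u'_s(\phi_v)\big|\le2\varepsilon+o(1).$$

Divide $S\times T$ into blocks according to the arcs that contain $\phi_v$ and $\theta_x$. In the arguments of $u_\ell$ and $u'_s$, replace $\theta_x$ and $\phi_v$ by fixed points of their arcs. This gives a matrix $H$ whose blocks are submatrices of $F$ with unimodular row and column scalings.

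At most $2\eta L$ elements of $T$ belong to one arc. For fixed $\ell$, the oscillations of $u_\ell$ on the arcs are at most $2$ and have sum at most $2\pi(w+r)$. Hence the replacement of $\theta_x$ changes the matrix by at most $L\sqrt{8\pi\eta(w+r)}$ in the Frobenius norm. The same holds for $\phi_v$. Consequently,

$$\big\|H-(e(Nvx))_{\ell,s}\big\|_{\mathrm F}\le(2\varepsilon+o(1))\sqrt{|S||T|}+11L\sqrt{\eta(w+r)}.\tag{5.2}$$

Next, for intervals $I,I'\subset\mathbb I$, the kernel $e(Nvx)$ on $I\times I'$ is uniformly within $o(1)$ of a kernel of rank at most $N|I||I'|+o(N)$. To see this, center both intervals by modulation and fix $\kappa>0$. Take a cutoff $\psi$ that equals $1$ on $I'$, is supported in an interval of length $P=|I'|+\kappa$, and has $\|\psi''\|_1=O_\kappa(1)$. Expand $\psi(x)e(Nvx)$ in a Fourier series of period $P$, and keep the frequencies of modulus at most $N|I|/2+\sqrt N$. There are $NP|I|+O_\kappa(\sqrt N)$ of them, and the error is $O_\kappa(N^{-1/2})$. Now let $\kappa\to0$ slowly.

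Use this approximation on each block, with the two convex hulls as intervals. The ranks have sum at most $N(Q_1Q_2+o(1))$. Summing (4.1) over the blocks and using (5.2), we find

$$(1-2\varepsilon-o(1))\sqrt{|S||T|}\le\sqrt{LN(Q_1Q_2+o(1))}+11L\sqrt{\eta(w+r)}.$$

Thus one of the two sets, say $S$, has at most $(\sigma+o(1))N$ elements. Every $v\in V$ is served by exactly $r$ of the runs $\{\ell,\dots,\ell+r-1\}$, $\ell\in S$. Averaging over these runs proves the claim. ∎

For monotone families we can take $Q_1=Q_2=1$. A general scheme may place many copies of the source interval in the array. The next lemma shows that high accuracy limits their mean number to an absolute constant.

**Lemma 5.3.** *There is an absolute constant $Q$ with the following property. If $\rho\ge3$, $w\ge w_0(\rho)$ and $\varepsilon\le\rho^{-w/2}$, then for large $N$ there is a partition of $\mathbb T$ into $O(w^3)$ arcs of length at most $w^{-2}$ with source length at most $Q$. The same holds for the target length.*

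*Proof.* By symmetry it suffices to treat sources. Below, $c$ and $C$ denote positive absolute constants.

*Step 1: Representation by polynomials.* By averaging, some $w$-run $\{s_*,\dots,s_*+w-1\}$ serves a subset of $X$ of measure at least $w/(4\rho N)$. Let $Y$ be this subset multiplied by $N$, so that $|Y|\ge w/(4\rho)$. Put $g(v):=e(\ell_vs_*/L)A_v(s_*/L)$. Call $y\in\mathbb R$ *$\tau$-represented* if there is a polynomial $p_y$ in $e(\phi)$ of degree less than $2w$ with

$$|e(yv)-g(v)\,p_y(\phi_v)|\le\tau,\qquad v\in V.$$

Every $y=Nx\in Y$ is $2\varepsilon$-represented. Indeed, if $s_x\equiv s_*+k$, take $p_y(\phi)=e(k\phi)B_x(\phi)$. By Lemma 5.1, replacing $A_v(\theta_x)$ by $A_v(s_*/L)$ in (5.1) costs only $o(1)$.

If $y$ and $y'$ are $\tau$-represented with $\tau<1$, then $u:=\operatorname{sgn}p_y\cdot\overline{\operatorname{sgn}p_{y'}}$ has variation at most $8\pi w$, and

$$|e((y-y')v)-u(\phi_v)|\le4\tau,\qquad v\in V.\tag{5.3}$$

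*Step 2: The partition.* The set $Y+[0,\frac1{20}]$ is $(2w,\frac12)$-approximable, so its measure is at most $8w/3$ by Lemma 3.1. Hence $Y$ meets at most $Cw$ intervals $[\frac i2,\frac{i+1}2)$, $i\in\mathbb Z$. Therefore two points of $Y$ have a difference $\delta_0\in[c/\rho,\frac12]$. Let $u_0$ be the corresponding function in (5.3).

Partition $\mathbb T$ into at most $Cw^3$ arcs of length at most $w^{-2}$ on which $u_0$ oscillates by at most $w^{-2}$. On $\mathbb I$ we have $|e(\delta_0v)-e(\delta_0v')|\ge4\delta_0|v-v'|$. Thus the convex hulls satisfy

$$|I_i|\le C\rho\,w^{-2}.\tag{5.4}$$

*Step 3: The diameter of $Y$ is at most $Cw$.* Let $\delta>0$ be a difference of two points of $Y$. For this step only, refine the partition so that the corresponding function in (5.3) also oscillates by at most $w^{-2}$ on each arc. There are still at most $Cw^3$ arcs.

Sources $v,v'\in V$ that belong to the same arc then satisfy $\operatorname{dist}(\delta(v-v'),\mathbb Z)\le w^{-2}$. By (5.4), they form a set of measure at most $Cw^{-2}(\rho w^{-2}+1/\delta)$. Summation gives

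$$\tfrac12\le|V|\le C\rho/w+Cw/\delta.$$

For $w\ge w_0(\rho)$ this implies $\delta\le Cw$.

*Step 4: Extrapolation.* Let $D:=\lfloor\kappa w\rfloor$ and $\lambda:=D/20$, where $\kappa\in(0,1)$ is chosen below. By Step 3, some closed interval $Y_1$ of length $\lambda$ satisfies $|Y\cap Y_1|>c\lambda/\rho$, with $c$ independent of $\kappa$. Choose $D+1$ points of $Y\cap Y_1$ with gaps at least $d:=c\lambda/(\rho D)$, and interpolate $y\mapsto e(yv)$ at these points.

On $Y_1$ the remainder is at most $(\pi\lambda)^{D+1}/(D+1)!\le2^{-D}$. The moduli of the Lagrange weights have sum at most $(2\lambda/d)^D/D!\le(C\rho)^D$. Fix an absolute $\kappa$ such that $(C\rho)^\kappa\le\rho^{1/4}$ for all $\rho\ge3$. Then every point of $Y_1$ is $\tau$-represented with

$$\tau=2^{-D}+2\rho^{-w/4}\le w^{-4}.$$

*Step 5: The source length.* Let $u_*$ be the function in (5.3) for the two endpoints of $Y_1$. By (5.4), $\lambda|I_i|\le\frac12$ for $w\ge w_0(\rho)$. Hence

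$$4\lambda|I_i|\le\operatorname{osc}_{\Phi_i}u_*+8w^{-4}.$$

Summation gives $4\lambda\sum_i|I_i|\le8\pi w+C/w$. Since $\lambda\ge\kappa w/40$, the source length is bounded by an absolute constant. ∎

Let $\varepsilon_w(\rho)$ be the infimum of the errors of all families with $w_1=w_2=w$ and oversampling at most $\rho$. We define the *error exponent*

$$\gamma(\rho):=\limsup_{w\to\infty}\frac1w\log\frac1{\varepsilon_w(\rho)}.$$

Restricting the infimum to monotone families defines $\gamma_{\mathrm{mon}}(\rho)\le\gamma(\rho)$.

**Theorem 5.4.** *(i) There is an absolute constant $C$ such that, for all $\rho\ge3$,*

$$\tfrac12\log\rho-\log\pi\le\gamma_{\mathrm{mon}}(\rho)\le\gamma(\rho)\le\tfrac12\log\rho+\log\log\rho+C.$$

*(ii) For all $\rho>1$ and all $t\ge2$ with $t>\sqrt\rho$,*

$$\gamma_{\mathrm{mon}}(\rho)\le\frac t{t-\sqrt\rho}\Big(\log\frac{8t}{\mathrm e\pi}+\frac1{t^2}\Big).$$

*Proof.* (i) The lower bound follows from Lemma 2.3 with the Lagrange rules and $\sigma_1=\sigma_2=\sqrt\rho$.

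For the upper bound, let $w$ be large. We may assume $\varepsilon_w(\rho)<\rho^{-w/2}$. Take any $\varepsilon$ between these two numbers and a family with errors at most $\varepsilon$. Apply Lemmas 5.3 and 5.2 with $\eta=w^{-2}$ and $r=\lceil w/\log\rho\rceil\le w$. Then $\sigma\le C\sqrt\rho$.

The nodes served by the resulting run, multiplied by $N$, form a $(w+r,\varepsilon)$-approximable set of measure at least $(1-o(1))\,r/\sigma$. Lemma 3.1 gives

$$\log\frac1\varepsilon\le(w+r)\log\frac{8\sigma(w+r)}r.$$

Therefore $\gamma(\rho)\le(1+1/\log\rho)\log\big(C\sqrt\rho\,(1+\log\rho)\big)$, which implies the claim.

(ii) We may assume $\gamma_{\mathrm{mon}}(\rho)>0$. So we consider monotone families with $w\to\infty$ and error bounds $\varepsilon\to0$. For each side, cut $\mathbb T$ at the lower end of the range of the starts, and then into arcs of length at most $\eta$. By monotonicity the convex hulls are disjoint. Thus Lemma 5.2 applies with $Q_1=Q_2=1$ and arbitrarily small $\eta$.

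In its final averaging step, we omit the at most $r$ runs that cross the first cut. By Lemma 3.1, they serve sets of measure $O(1/N)$, so the conclusion is unchanged. Every remaining run serves an interval. We obtain $(w+r,\varepsilon)$-approximable intervals of every length below $(1-2\varepsilon)\,r/\sqrt\rho$.

Choose $r=\lceil w\sqrt\rho/(t-\sqrt\rho)\rceil$ and $n=w+r$. For fixed $t'>t$ and large $w$, the length $n/t'$ is then admissible. Apply Lemma 3.2, note that $n/w\to t/(t-\sqrt\rho)$, and let $t'\to t$. ∎

By (2.4), an NFFT with FFT length $\rho N$ has exponent at least $\log\rho-\log\pi$. Part (i) shows that the second nonequispaced side leaves only half of this, to leading order.

**Example 5.5.** The usual parameters $\sigma_1=\sigma_2=2$ correspond to $\rho=4$. Lemma 2.3 with the $\sinh$-type rule from (2.5), and Theorem 5.4 (ii) with $t=6$, give

$$2.22<\frac\pi{\sqrt2}\le\gamma_{\mathrm{mon}}(4)\le\frac32\Big(\log\frac{48}{\mathrm e\pi}+\frac1{36}\Big)<2.64.$$

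So no monotone family improves the exponent of the $\sinh$-type windows by $19\,\%$, even with windows that vary from node to node.

We do not determine the exact value of $\gamma_{\mathrm{mon}}(4)$, nor whether the term $\log\log\rho$ in Theorem 5.4 is needed.

## 6 Optimality among regular families

Finally, for regular families we compare the NNFFT directly with the NFFT. Here the stencil sizes and the oversampling are fixed, and no constant is lost in the FFT length.

**Theorem 6.1.** *Let $w_1,w_2\in\mathbb N$ and $\rho>1$, and assume that*

$$\mathcal E:=\inf_{\sigma_1,\sigma_2>0,\ \sigma_1\sigma_2=\rho}\max\{E(w_1,\sigma_1),\,E(w_2,\sigma_2)\}<\tfrac14.$$

*Then the infimum of the errors of regular families with stencil sizes $w_1,w_2$ and oversampling at most $\rho$ lies between $\mathcal E$ and $2\mathcal E+\mathcal E^2$. For $w_1=w_2=w$ we have $\mathcal E=E(w,\sqrt\rho)$.*

*Proof.* The upper bound follows from Lemma 2.3. The last assertion holds because $E(w,\cdot)$ is nonincreasing.

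For the lower bound, take a regular family with error $\varepsilon<\frac14$. After passing to a subsequence, $L/N\to\rho'\le\rho$, and $\rho'>0$ by Theorem 4.1. By regularity and the Arzelà–Ascoli argument, we may also assume that $\phi_v-\phi_0$ and $\theta_x-\theta_0$ converge uniformly to Lipschitz functions $\Phi(v)$ and $\Theta(x)$.

First we show that these limits are linear. The weights are bounded, so by (2.2) the estimate (5.1) holds on all of $\mathbb I^2$. In particular, $|A_v(\theta_x)|$ and $|B_x(\phi_v)|$ are bounded away from zero. Moreover, the polynomials $A_v$ and $B_x$ are uniformly Lipschitz. Put $P(v,x):=A_v(\theta_x)B_x(\phi_v)$. For $|v-v'|\le\eta$ and $|x-x'|\le\eta$ it follows that

$$\frac{P(v,x)\,P(v',x')}{P(v,x')\,P(v',x)}=1+O(\eta)+o(1).$$

Consider

$$\Delta:=N(v-v')(x-x')-\frac{(\ell_v-\ell_{v'})(s_x-s_{x'})}L.$$

We apply (5.1) at the four corners and use $\frac2\pi\arcsin\frac14<\frac15$. This shows $\operatorname{dist}(\Delta,\mathbb Z)\le\frac15$ for small fixed $\eta$ and large $N$.

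Now move $x'$ away from $x$ in steps of length at most $1/N$. Initially $\Delta=0$. By regularity, each step changes $\Delta$ by $O(\eta)+o(1)$, which we may take to be less than $\frac12$. Hence $|\Delta|\le\frac15$ throughout. Dividing by $N$ and passing to the limit, we get

$$(v-v')(x-x')=\rho'\,\big(\Phi(v)-\Phi(v')\big)\big(\Theta(x)-\Theta(x')\big)$$

whenever $|v-v'|\le\eta$ and $|x-x'|\le\eta$. Thus $\Theta(x)=x/\sigma_1$ and $\Phi(v)=v/\sigma_2$, with constants satisfying $\sigma_1\sigma_2=\rho'$. Negating all indices on both sides leaves $F$ unchanged, so we may assume $\sigma_1,\sigma_2>0$.

It remains to extract two rules. For $\alpha\in[0,1)$, put $v:=\alpha/(\sigma_1N)$ and

$$k(\alpha):=\ell_v-\ell_0,\qquad c_j(\alpha):=a_j(v)\,e\big((k(\alpha)+j)\theta_0\big),\qquad h(x/\sigma_1):=e(\ell_0\theta_x)\,B_x(\phi_0).$$

These functions are bounded independently of $N$. We have $e(Nvx)=e(\alpha x/\sigma_1)$, $\phi_v=\phi_0+o(1)$ and $\theta_x=\theta_0+x/\sigma_1+o(1)$. So (5.1) becomes (2.3) with parameters $(w_1,\sigma_1,\varepsilon+o(1))$. Hence $E(w_1,\sigma_1)\le\varepsilon$, and by symmetry $E(w_2,\sigma_2)\le\varepsilon$. Since $\sigma_1\sigma_2\le\rho$, we conclude that $\mathcal E\le\varepsilon$. ∎
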